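# An Elementary Proof of the Guarantees for Crowdsourcing with Fairness, Diversity and Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels can have different error rates for different social groups. Goel and Faltings limit this disparity by selecting workers with a linear program whose coefficients are estimated from gold tasks. They bound the fairness and accuracy lost to estimation by appealing to Hoeffding's inequality. In this paper, we prove both guarantees from first principles, with the original constants and at every confidence level, assuming that the answers to gold tasks are independent. The sharp exponential moment estimate behind Hoeffding's inequality turns out to be unnecessary: the bound $e^x\le 1+x+x^2$ on $[-1,1]$ is enough. As in the original, the accuracy guarantee applies when the true optimal policy passes the estimated fairness constraint.

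## 1 Introduction

Decisions about bail, credit and employment increasingly rely on models trained on human judgments. If the people who supply the labels err more often against one group, the models may inherit the disparity. A requester who buys labels from a crowd therefore needs some assurance about their fairness.

Goel and Faltings [6] provide one. Their requester tests each worker on *gold tasks*, whose answers are known. She then chooses a distribution over the workers that maximizes estimated accuracy under fairness, diversity and budget constraints. Their first theorem says that this distribution is nearly fair under the true error rates. Their second says that, under a feasibility hypothesis, it is nearly optimal. The proofs are not printed, but are attributed to Hoeffding's inequality [8].

The deduction from Hoeffding's inequality is short. Most of the work lies inside that inequality, and the deduction uses its sharp constant. We show that this work can be avoided. Our contributions are the following:

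1. We give a self-contained proof of both theorems for independent gold answers. It uses Markov's inequality and two elementary bounds on $e^x$. We control one combined error per worker, and only for deviations below 1, since larger deviations make the theorems trivial. A crude, well-known moment bound then gives exactly the published constants.
2. The same proof raises the confidence levels $\gamma$ and $\gamma'$ of the two theorems to $\gamma^{1/2}$ and $\gamma'^{1/4}$. In the accuracy theorem, it also drops one of the two hypotheses and replaces the factor $n\beta$ by $\min\{2,n\beta\}$. Here $n$ is the number of workers and $\beta$ is the diversity parameter.

## 2 Related Work

**Fairness in Crowdsourcing:** [4] reports unequal error rates across races in recidivism predictions made by crowdworkers. [6] introduces the model, algorithm and guarantees studied here, using error-based notions of fairness such as those of [7]. [11] studies the different problem of aggregating crowd labels under demographic parity. We know of no proof of the guarantees of [6] other than the one indicated there, which we reconstruct in Section 6. The thesis [5] also treats fair data collection, but we have not consulted its text.

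**Tail Bounds:** [10] surveys five proofs of binomial tail bounds. Four of them give a relative entropy bound, which needs a further analytic estimate to reach Hoeffding's form. The fifth, from [12], loses a constant factor in the exponent.

The calculation in our Lemma 1 is not new. It is Bernstein's exponential moment method with a quadratic bound on $e^x$. The closest version we know is in a note by Levchenko [9], who credits Van Vu, and [1, Theorem 1] gives a version for martingales. Our comparison of the true and estimated optima is also the usual one from empirical risk minimization. What we add is an arrangement of the argument in which these weaker tools prove the theorems of [6] without loss.

## 3 Model

We use the model of [6]. There are $n$ workers, and worker $i$ charges $c_i$ per label. Each task has a sensitive attribute $z\in\{0,1\}$ and a ground truth label $y\in\{0,1\}$. The *type* $(z,y)$ has a known probability $\pi_{zy}=P(Z=z)P_z(Y=y)$.

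**Definition 1 (Accuracy Matrices).** The entry $\mathcal A_{iz}[y,\hat y]$ is the probability that worker $i$ gives the label $\hat y\in\{0,1\}$ to a task of type $(z,y)$.

Only two numbers per worker enter the optimization.

**Definition 2 (Accuracy and Gap of a Worker).** The accuracy $a_i$ and the false positive rate gap $g_i$ of worker $i$ are
$$a_i=\sum_{z,y}\pi_{zy}\,\mathcal A_{iz}[y,y],\qquad g_i=\mathcal A_{i0}[0,1]-\mathcal A_{i1}[0,1]=\mathcal A_{i1}[0,0]-\mathcal A_{i0}[0,0].$$

**Definition 3 (Crowdsourcing Policy).** A policy is a probability vector $S$ on the workers, where $S[i]$ is the chance that a task goes to worker $i$. It is *$\beta$-diverse* if $S[i]\le\beta$ for all $i$.

The labels collected under $S$ have accuracy matrices $\mathcal A_z=\sum_i S[i]\mathcal A_{iz}$. The two quantities bounded in [6] are therefore
$$\mathbb E[\mathcal A(S)]=a\cdot S\in[0,1],\qquad \mathcal A_0[0,1]-\mathcal A_1[0,1]=g\cdot S\in[-1,1].\tag{1}$$

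## 4 Finding an Optimal Policy

Given a fairness tolerance $\alpha\ge0$, a diversity parameter $\beta$ and a budget $C$, the requester would like to solve
$$\max\{\,a\cdot S:\ S\text{ is a }\beta\text{-diverse policy},\ |g\cdot S|\le\alpha,\ c\cdot S\le C\,\}.\tag{2}$$

### 4.1 Estimates from Gold Tasks

The true matrices are unknown, so each worker answers $N_g$ gold tasks of each type. Let $\hat{\mathcal A}_{iz}[y,y]$ be the fraction of those of type $(z,y)$ that worker $i$ answers correctly. Putting these estimates into Definition 2 gives vectors $\hat a$ and $\hat g$. The requester actually solves
$$\max\{\,\hat a\cdot S:\ S\text{ is a }\beta\text{-diverse policy},\ |\hat g\cdot S|\le\alpha,\ c\cdot S\le C\,\}.\tag{3}$$

All gold answers are assumed independent, as in the Dawid–Skene model [3] adopted in [6]. Independence between different workers is left implicit there. Appendix A shows that the fairness theorem fails for small $\gamma$ if this assumption is dropped.

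## 5 Theoretical Analysis

Solving (3) in place of (2) leaves two things to check:

1. By how much can the chosen policy violate the true fairness constraint?
2. How far can its true accuracy fall below the optimum?

**Theorem 1 (Fairness).** *Assume independent gold answers. Let $0<\gamma<1$ and*
$$\delta=2\sqrt{\frac{-\ln(1-\gamma^{1/(2n)})+\ln2}{2N_g}}.$$
*With probability at least $\gamma^{1/2}$, every feasible point $\hat S$ of problem (3) satisfies $|g\cdot\hat S|\le\alpha+\delta$.*

In particular, the bound applies to the optimal solution whenever one exists. Since $\gamma^{1/2}\ge\gamma$, this contains Theorem 1 of [6].

**Theorem 2 (Accuracy).** *Assume independent gold answers, and let $S$ be an optimal solution of problem (2). Let $0<\gamma'<1$ and*
$$\delta'=2\sqrt{\frac{-\ln(1-\gamma'^{\,1/(4n)})+\ln2}{2N_g}}.$$
*With probability at least $\gamma'^{1/4}$, the following holds: if $|\hat g\cdot S|\le\alpha$, then every optimal solution $\hat S$ of problem (3) satisfies*
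$$a\cdot S-a\cdot\hat S\le\min\{2,n\beta\}\,\delta'.$$

This contains Theorem 2 of [6], which has the bound $n\beta\delta'$, the confidence $\gamma'$ and the additional hypothesis $|g\cdot\hat S|\le\alpha$.

The feasibility conditions depend on the gold answers, so in both theorems they are part of the event whose probability is bounded. The statements of [6] must be read in the same way, because conditioning on feasibility would make them false (Appendix A).

### 5.1 Proofs

The errors $\hat g_i-g_i$ and $\hat a_i-a_i$ both have the form
$$D_i=\sum_{z,y}w_{zy}\big(\hat{\mathcal A}_{iz}[y,y]-\mathcal A_{iz}[y,y]\big),\qquad |w_{zy}|\le1,\quad\sum_{z,y}w_{zy}^2\le2.$$
The weights are $1,-1,0,0$ for the gap and $\pi_{zy}$ for the accuracy. In either case, $D_1,\dots,D_n$ are independent.

**Lemma 1.** *If $0<t\le1$, then $P(|D_i|>t)\le2e^{-N_gt^2/2}$.*

*Proof.* The variable $N_gD_i$ is a sum of independent terms $\xi=w_{zy}(X-\mathbb EX)$, one for each gold task, where $X\in\{0,1\}$ indicates a correct answer. Each term has $\mathbb E\xi=0$, $|\xi|\le1$ and $\mathbb E\xi^2\le w_{zy}^2/4$. Hence $\sum_\xi\mathbb E\xi^2\le N_g/2$.

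For $|x|\le1$ we have $e^x\le1+x+x^2$, because $\sum_{k\ge2}1/k!<1$. Using this and then $1+u\le e^u$, for either sign,
$$\mathbb E\,e^{\pm tN_gD_i}=\prod_\xi\mathbb E\,e^{\pm t\xi}\le\prod_\xi\big(1+t^2\,\mathbb E\xi^2\big)\le e^{N_gt^2/2}.\tag{4}$$
Markov's inequality at the threshold $e^{N_gt^2}$ gives $P(\pm D_i>t)\le e^{-N_gt^2/2}$. Add the two bounds. ∎

*Proof of Theorem 1.* If $\delta\ge1$, the claim follows from (1). Otherwise, apply Lemma 1 with $t=\delta$. By definition, $2e^{-N_g\delta^2/2}=1-\gamma^{1/(2n)}$. So each of the $n$ independent events $|\hat g_i-g_i|\le\delta$ has probability at least $\gamma^{1/(2n)}$, and they all occur with probability at least $\gamma^{1/2}$. When they do, every feasible $\hat S$ satisfies
$$|g\cdot\hat S|\le|\hat g\cdot\hat S|+\sum_i\hat S[i]\,|g_i-\hat g_i|\le\alpha+\delta.\qquad∎$$

*Proof of Theorem 2.* We have $n\beta\ge\sum_iS[i]=1$, so the case $\delta'\ge1$ follows from (1). Otherwise, apply Lemma 1 with $t=\delta'$. Since $2e^{-N_g\delta'^2/2}=1-\gamma'^{\,1/(4n)}$, the $n$ independent events $|\hat a_i-a_i|\le\delta'$ all occur with probability at least $\gamma'^{1/4}$.

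Suppose that they do, and that $|\hat g\cdot S|\le\alpha$. Then $S$ is feasible for (3), so $\hat a\cdot(S-\hat S)\le0$ and
$$a\cdot(S-\hat S)\le(a-\hat a)\cdot(S-\hat S)\le\delta'\sum_i\big|S[i]-\hat S[i]\big|.$$
The last sum is at most $2$ because $S$ and $\hat S$ are probability vectors. It is at most $n\beta$ because their entries lie in $[0,\beta]$. ∎

## 6 Comparison with the Earlier Argument

**Baseline.** The constants in [6] match the following argument, which is our reconstruction. By Hoeffding's inequality, an estimated matrix entry is off by more than $\varepsilon$ with probability at most $2e^{-2N_g\varepsilon^2}$. For fairness, take $\varepsilon=\delta/2$, require all $2n$ false positive rates to be this accurate, and add the errors of the two groups. For accuracy, take $\varepsilon=\delta'/2$, do the same for all $4n$ diagonal entries, and charge an error of $n\beta\varepsilon$ to each of $S$ and $\hat S$.

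To be self-contained, the baseline must also prove the tail bound with its optimal exponent $2N_g\varepsilon^2$. The usual proof combines the product and Markov steps of Lemma 1 with Hoeffding's lemma,
$$\ln(1-p+pe^\lambda)-p\lambda\le\lambda^2/8\qquad(0\le p\le1,\ \lambda\in\mathbb R).$$
That lemma is proved by differentiating the left side twice, bounding the result uniformly in $p$ and $\lambda$, and applying Taylor's theorem. Proofs through relative entropy need Pinsker's inequality for two-point distributions instead.

### 6.1 Observations

**What is removed.** Our proof needs neither Hoeffding's lemma nor Pinsker's inequality. Their place is taken by $\sum_{k\ge2}1/k!<1$. It also controls $n$ quantities in each theorem, in place of $2n$ and $4n$. The simplification is in the complete proof: if Hoeffding's inequality is granted for free, the remaining deductions in the two arguments have similar length.

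**Why the constants survive.** Using the quadratic bound in the baseline would not be enough. It gives only $2e^{-N_g\varepsilon^2}$ for a single entry, which weakens both theorems by a factor $\sqrt2$. In Theorem 1, we recover this factor by adding the variances of the two groups' errors instead of their absolute values. In Theorem 2, we recover it by bounding the difference $S-\hat S$ once instead of bounding each policy separately. The quadratic bound has a limited range, but (1) settles every case outside that range.

**Both error rates.** The experiments of [6] constrain the false negative rate gap as well. Suppose this constraint is added to (3). The proof of Theorem 1 applies to it using the gold tasks with $y=1$, while the false positive gap uses only those with $y=0$. The two good events are independent. Hence both true gaps are at most $\alpha+\delta$ in absolute value with probability at least $\gamma^{1/2}\gamma^{1/2}=\gamma$, for the same $\delta$.

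## 7 Conclusions and Future Work

In this paper, we proved the fairness and accuracy guarantees of [6], for independent gold answers, from one elementary moment bound. Appendix B shows that the same bound also handles dependent workers in the fairness guarantee, at confidence $\gamma\ge\beta/2$. The accuracy guarantee still requires the true optimum to pass the estimated fairness constraint. It would be useful to replace this by a condition that the requester can check. Another direction is to allow dependence among the answers of a single worker.

## A Reading the Original Statements

These examples justify our reading of the statements in [6]. They are not used in the proofs. In all of them, $\alpha=0$ and $c_i=C=1$.

**Conditioning in Theorem 1.** Let $N_g=3$ and $\beta=1/2$. Take identical workers with false positive rates $0.9$ and $0.1$ for the two groups, so that every policy has true gap $0.8$. Put $r=P(\hat g_i=0)>0$ and fix $n\ge2/r$. As $\gamma\to0$, we have $\delta\to\sqrt{(2/3)\ln2}<0.7$, so we can fix $\gamma>0$ with $\delta<0.8$.

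Problem (3) is feasible whenever two workers have $\hat g_i=0$, which has positive probability. Conditional on feasibility, the bound $|g\cdot\hat S|\le\delta$ holds with probability zero.

**Independence between workers.** In the same example, choose a map $f$ from $[0,1)$ to a worker's possible lists of gold answers with two properties. For uniform $U$, the list $f(U)$ has the correct distribution, and all lists in $f([0,r))$ have estimated gap zero. Give worker $i$ the list $f((U+i/n)\bmod1)$.

Each worker's own answers are still independent. However, at least two of the $n$ equally spaced points always lie in $[0,r)$. So (3) is always feasible, and the fairness bound always fails.

**Conditioning in Theorem 2.** Let $n=4$, $\beta=3/4$ and $\pi_{zy}=1/4$. Workers 3 and 4 have all diagonal entries equal to $0.1$. Workers 1 and 2 have all diagonal entries equal to $0.9$, except that $\mathcal A_{10}[0,0]=0.9-0.1\sqrt2$ and $\mathcal A_{21}[0,0]=0.8$. Then $g=0.1(\sqrt2,-1,0,0)$. The true optimum is $S=(1,\sqrt2,0,0)/(1+\sqrt2)$, with accuracy above $0.8$.

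Let $\hat S$ be an optimal vertex of (3). It is rational, so $g\cdot\hat S=0$ forces $\hat S[1]=\hat S[2]=0$ and a loss above $0.7$. The two hypotheses of [6] hold together with positive probability, for instance when workers 3 and 4 answer every gold task correctly and workers 1 and 2 answer none correctly. Conditional on these hypotheses, the loss always exceeds $0.7$, although $n\beta\delta'\to0$ as $N_g\to\infty$.

## B Dependent Workers

The second example needs a small $\gamma$. At ordinary confidence levels, independence between workers can be dropped. We use the standard convexity argument for maxima (see [2, Section 2.5]).

**Proposition 1.** *Assume only that each worker's own gold answers are independent. Let $n\beta\ge1$, $0<\gamma<1$ and*
$$\delta_*=\sqrt{\frac2{N_g}\ln\frac{2n\beta}{1-\gamma}}.$$
*With probability at least $\gamma$, every feasible point $\hat S$ of (3) satisfies $|g\cdot\hat S|\le\alpha+\delta_*$. If $\gamma\ge\beta/2$, then $\delta_*\le\delta$.*

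*Proof.* By (1), we may assume $t=\delta_*<1$. Let $D=\hat g-g$. By convexity, every $\beta$-diverse $\hat S$ satisfies
$$e^{\pm tN_gD\cdot\hat S}\le\sum_i\hat S[i]\,e^{\pm tN_gD_i}\le\beta\sum_ie^{\pm tN_gD_i}=:M_\pm.$$
Inequality (4) involves only one worker's answers, so $\mathbb EM_\pm\le n\beta e^{N_gt^2/2}$. By Markov's inequality, each of $M_+$ and $M_-$ exceeds $e^{N_gt^2}$ with probability at most $n\beta e^{-N_gt^2/2}=(1-\gamma)/2$. When neither does, every feasible $\hat S$ has $|D\cdot\hat S|\le t$, and hence $|g\cdot\hat S|\le\alpha+t$.

Finally, if $\gamma\ge\beta/2$, then
$$1-\gamma^{1/(2n)}\le\frac{\ln(1/\gamma)}{2n}\le\frac{1-\gamma}{2n\gamma}\le\frac{1-\gamma}{n\beta},$$
which gives $\delta_*\le\delta$. ∎
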